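# Log-concavity on average: the models between the Gaussian and the log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian and log-concave classes are both closed under marginalisation and conditioning, and membership of either can be checked along lines. We determine all nonparametric classes of log-concave densities with these properties, among those that are closed, affine invariant and stable under products and powers. They are exactly the classes obtained by requiring the inequality that defines log-concavity to hold on average, over a random interpolation parameter that may fall outside $[0,1]$. Equivalently, they are the classes that are closed under maximising out a variable. This gives new Prékopa theorems with no loss in the constants, including one for the asymmetry of Bregman divergences. Each of the classes has a unique maximum likelihood estimator. Apart from the full log-concave class, they all have minimax rate $n^{-4/(d+4)}$ in squared Hellinger distance.

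**Keywords:** Log-concavity, marginalisation, maximum likelihood estimation, minimax rate, Prékopa's theorem, profiling

## 1 Introduction

The multivariate theory of log-concave densities rests on the theorem of Prékopa (1973) that their marginals are log-concave. Cule, Samworth and Stewart (2008, Proposition 1) placed this fact beside two others: conditioning preserves log-concavity, and a density is log-concave as soon as its restriction to each line is. They noted that Gaussian densities behave in the same way, and took this as grounds for regarding the log-concave class as a nonparametric counterpart of the Gaussian family. Their proof that the maximum likelihood estimator is unique uses one more shared property, closure under normalised geometric means.

The two classes are far apart, and the larger one is expensive. For $d\ge2$, the minimax squared Hellinger risk for estimating a log-concave density on $\mathbb R^d$ is $n^{-2/(d+1)}$, up to logarithmic factors (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). It is therefore natural to ask which other classes have the same properties.

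In this paper we answer that question. Section 2 introduces a family of examples, defined by averaging the usual inequality for log-concavity. The main result, in Section 3, is that there are no other nonparametric examples. No form is assumed for the constraint that defines the class. It could involve derivatives of any order, or values at any number of points.

Section 4 deduces two Prékopa theorems and a counterexample. Section 5 shows that every intermediate class has the same minimax rate, which is faster than the log-concave rate when $d\ge3$.

Several refinements of Prékopa's theorem are known. Brascamp and Lieb (1976) showed that bounds on the Hessian of a log-density by fixed matrices pass to marginals; see also Saumard and Wellner (2014). Borell (1975) treated concavity of a power of the density, where marginalisation changes the power. Ross and Witt Nyström (2022) treated second-order differential constraints, and Chaintron, Conforti and Eichinger (2025) a weak form of log-concavity. The nearest classification result that we know is that of Ishige, Salani and Takatsu (2024), who characterised the transformations $F$ for which concavity of $F\circ f$ is preserved by the Dirichlet heat flow.

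The sufficiency half of our characterisation uses known ideas. The integral inequality behind it is an instance of the forward–reverse Brascamp–Lieb inequality (Liu et al., 2018; Courtade and Liu, 2021), and we prove it by the stochastic method of Borell (2000). The principal contribution is the converse.

Section 6 lists some open questions. The standard results that we use are stated in Appendix A. The main proof begins in Section 3, and all remaining arguments are in Appendix B.

## 2 Log-concavity on average: examples and properties

Let $\mathcal F_d$ be the class of upper semi-continuous log-concave densities on $\mathbb R^d$. We call $V=-\log f$ the *potential* of $f$.

A *weight* is a bounded real random variable $T$ with
$$0<\mathbb ET<1\qquad\text{and}\qquad \mathbb E\{T(1-T)\}\ge0 .$$
Write $t=\mathbb ET$. A convex function $V$ is *$T$-convex*, and $e^{-V}$ is *$T$-log-concave*, if
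$$\mathbb E\,V\bigl((1-T)x+Ty\bigr)\le(1-t)V(x)+tV(y)\qquad\text{for all }x,y. \tag{2.1}$$
When $T$ takes values in $[0,1]$, this follows from convexity. Otherwise it is a further restriction: what is lost by extrapolating beyond $x$ and $y$ must be recovered by interpolating between them. The condition $\mathbb E\{T(1-T)\}\ge0$ says precisely that Gaussian densities satisfy (2.1).

For example, let $T$ equal $2$ with probability $w$ and $1/2$ otherwise, where $0\le w\le1/9$. For finite $V$, inequality (2.1) reads
$$w\{V(x)-2V(y)+V(2y-x)\}\le\frac{1-w}{2}\Bigl\{V(x)-2V\Bigl(\frac{x+y}2\Bigr)+V(y)\Bigr\}. \tag{2.2}$$
At $w=0$ we obtain all log-concave densities. At $w=1/9$ we obtain only the Gaussian ones. Indeed, after mollifying $V$ and expanding in $y-x$, the second-order terms cancel, so the third derivative must vanish.

For $0<w<1/9$, the class contains every univariate density with $1\le V''\le(1-w)/(8w)$. The largest $w$ for which $x^2+\lambda\max(x,0)^2$ satisfies (2.2) varies continuously with $\lambda\ge0$, starts at $1/9$ and tends to zero. These classes are therefore all different.

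**Proposition 1.** *Let $T$ be a weight. If $f\in\mathcal F_d$ is $T$-log-concave, then so is every marginal density of $f$.*

Since (2.1) involves one line at a time, $T$-log-concavity is also preserved by conditioning and can be checked along lines. Since (2.1) is linear in $V$, it is preserved by products and powers.

## 3 Characterisation of the models

A class that is closed under conditioning and can be checked along lines is determined by its univariate members. Given $\mathcal G\subseteq\mathcal F_1$, we therefore let $\mathcal G_d$ be the set of $f\in\mathcal F_d$ whose restriction to any line, if it has positive integral, is proportional to a member of $\mathcal G$. The analogue of Proposition 1 of Cule, Samworth and Stewart (2008) holds for $(\mathcal G_d)$ exactly when these classes are closed under marginalisation. We assume:

**(A1)** $\mathcal G$ is invariant under affine changes of variable and is closed in $\mathcal F_1$ under total variation limits.

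**(A2)** If $f,g\in\mathcal G$ and $a,b>0$, then the density proportional to $f^ag^b$ belongs to $\mathcal G$.

**(A3)** For each smooth, compactly supported $\psi$, the density proportional to $\exp\{-x^2-s\psi(x)\}$ belongs to $\mathcal G$ for all sufficiently small $s>0$.

Assumption (A3) says that the model is nonparametric at the Gaussian density. Given the other two assumptions, (A2) amounts to closure under geometric means together with closure under forming the joint density of independent components.

A *profile* of a density $f(x,y)$ is the density proportional to $x\mapsto\sup_yf(x,y)$.

**Theorem 2.** *Assume (A1)–(A3). The following are equivalent:*

*(i) the classes $\mathcal G_d$ are closed under taking marginals;*

*(ii) the classes $\mathcal G_d$ are closed under taking profiles;*

*(iii) there is a set $\mathcal T$ of weights such that, for every $d$,*
$$\mathcal G_d=\{f\in\mathcal F_d: f\text{ is }T\text{-log-concave for all }T\in\mathcal T\}.$$

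*When they hold, there exists $\kappa>1$ such that $\mathcal G$ contains every density whose potential is twice continuously differentiable with $1\le V''\le\kappa$.*

The last assertion shows that no such model can bound a derivative of order higher than two.

**First part of proof.** Proposition 1 shows that (iii) implies (i).

Suppose that (i) or (ii) holds and that some $g\in\mathcal G$ vanishes somewhere. Let $\gamma$ be any Gaussian density. Normalising $g^\epsilon\gamma$ and letting $\epsilon\to0$ shows that $\mathcal G$ contains the truncation of $\gamma$ to the support of $g$. Affine maps, products and limits then give every density that is log-affine on an interval and zero elsewhere. Hence, for any $e^{-V}\in\mathcal F_1$, the density $e^{-y}\mathbb 1_{\{y\ge V(x)\}}$ belongs to $\mathcal G_2$. Its marginal and its profile both equal $e^{-V}$. Thus $\mathcal G=\mathcal F_1$, and all the assertions hold, with $\mathcal T$ empty.

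We may therefore assume that all members of $\mathcal G$, and hence of $\mathcal G_d$, are positive everywhere. Let $\mathcal K$ be the set of convex $V:\mathbb R\to\mathbb R$ for which $e^{-V-\epsilon x^2}$ is proportional to a member of $\mathcal G$ for every $\epsilon>0$. Write $\mathcal D=C_c^\infty(\mathbb R)$. By (A1)–(A3) and dominated convergence, $\mathcal K$ is *admissible*, meaning that:

- it is a convex cone of finite convex functions, containing $x^2$ and all affine functions;
- it is closed under affine substitutions and under finite pointwise limits;
- for each $\psi\in\mathcal D$, it contains $\psi+sx^2$ for some $s$.

Let $\mathcal K_d$ be the set of functions on $\mathbb R^d$ whose restrictions to lines belong to $\mathcal K$. A density belongs to $\mathcal G_d$ if and only if its potential belongs to $\mathcal K_d$.

If (i) holds and $e^{-V}\in\mathcal G_d$, then $-\beta^{-1}\log\int e^{-\beta V(x,y)}\,dy$ belongs to the corresponding cone for each $\beta>0$. It converges to $\min_yV(x,y)$ as $\beta\to\infty$, which gives (ii).

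Say that $\mathcal K$ is *closed under minimisation* if $\min_yV(\cdot,y)\in\mathcal K$ whenever $V\in\mathcal K_2$ and the minimum is attained for every $x$. This follows from (ii), by adding $\epsilon(x^2+y^2)$ to $V$ and letting $\epsilon\to0$. The substance of the theorem is the next result.

**Proposition 3.** *Let $\mathcal K$ be admissible and closed under minimisation. Let $\mathcal T$ be the set of weights $T$ for which all members of $\mathcal K$ are $T$-convex. Then:*

*(a) for some $\kappa>1$, the cone $\mathcal K$ contains every $V\in C^2(\mathbb R)$ with $1\le V''\le\kappa$;*

*(b) $\mathcal K$ contains every finite convex function that is $T$-convex for all $T\in\mathcal T$.*

This gives the last assertion of the theorem, and it gives (iii) for positive densities. Suppose that a univariate density with a zero satisfied (2.1) for all $T\in\mathcal T$. Taking $x$ or $y$ near the end of its support shows that every $T\in\mathcal T$ would lie in $[0,1]$. By (b), $\mathcal K$ would contain all finite convex functions, and (A1) would put a uniform density in $\mathcal G$. This has been excluded, so (iii) follows. $\square$

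The idea behind Proposition 3 is that a line can be made to pass through two given points but not three. At a smooth point of its boundary, $\mathcal K$ resembles a half-space $\{L\ge0\}$. If the functional $L$ had positive mass near three points, we could build a bivariate potential that satisfies the constraint on every line but violates it along its curve of conditional minimisers. So $L$ is positive at two points at most, which is the form of (2.1).

## 4 Two Prékopa theorems and a counterexample

Closure under minimisation is often easy to verify even when the weights are hard to identify. For differentiable $V$, let
$$D_V(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$$
be its Bregman divergence. For $\kappa>1$, consider the conditions
$$D_V(y,x)\le\kappa\,D_V(x,y)\qquad\text{for all }x,y, \tag{4.1}$$
$$D_V(x+sv,x)\le\kappa s^2D_V(x+v,x)\qquad\text{for all }x,v\text{ and all }s\in\mathbb R. \tag{4.2}$$

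Condition (4.1) bounds the symmetry coefficient of Bauschke, Bolte and Teboulle (2017). It is also a form of the engulfing property from the theory of the Monge–Ampère equation (Forzani and Maldonado, 2004). Condition (4.2) says that, at each point of each line, the density lies between two tangent Gaussian curves whose variances differ by a factor of at most $\kappa$. Related conditions are used to analyse Newton's method (Gower et al., 2019).

**Corollary 4.** *Let $e^{-V}$ be a density, with $V:\mathbb R^d\to\mathbb R$ convex and differentiable. If $V$ satisfies (4.1) or (4.2), then the potential of every marginal is differentiable and satisfies the same condition with the same $\kappa$.*

By contrast, the condition that $\operatorname{ess\,sup}V''\le\kappa\operatorname{ess\,inf}V''$ along each line is not preserved by marginalisation for any $\kappa>1$, even when $d=2$. This is shown in Appendix B.3.

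## 5 Estimation

Write $d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$, and let $X_1,\dots,X_n$ be independent with density $f$.

**Theorem 5.** *Suppose that $\mathcal G\ne\mathcal F_1$ satisfies (A1)–(A3) and the equivalent conditions of Theorem 2.*

*(a) If $n\ge d+1$, then almost surely the likelihood has exactly one maximiser over $\mathcal G_d$, and this maximiser is positive on all of $\mathbb R^d$.*

*(b) There exist $c,C>0$, depending only on $\mathcal G$ and $d$, such that*
$$c\,n^{-4/(d+4)}\le\inf_{\tilde f_n}\ \sup_{f\in\mathcal G_d}\mathbb E\,d_H^2(\tilde f_n,f)\le C\,n^{-4/(d+4)},$$
*where the infimum is over all estimators.*

Thus, for $d\ge3$, imposing (2.2) with any $w\in(0,1/9)$ improves on the log-concave rate, and no further restriction satisfying the hypotheses of the theorem improves it again.

## 6 Concluding discussion

Under (A1)–(A3), a constraint along lines survives marginalisation if and only if it is a form of log-concavity on average. The log-concave class is the largest of these models. It is the only one that allows a density to vanish and, for $d\ge3$, the only one whose minimax rate is not $n^{-4/(d+4)}$. We leave the following questions open.

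1. Does (ii) imply (iii) if (A3) is weakened to the requirement that $\mathcal G$ contain the Gaussian densities?
2. What is the classification if membership is checked along planes, or along flats of another fixed dimension?
3. How can the estimator in Theorem 5(a) be computed efficiently, and in which dimensions does it attain the rate in Theorem 5(b)?

## Appendix A: Glossary of results from analysis and estimation theory

**(R1)** (Boué and Dupuis, 1998.) If $B$ is a standard Brownian motion in $\mathbb R^m$ and $F$ is bounded and Borel, then
$$-\log\mathbb Ee^{-F(B_1)}=\inf_u\mathbb E\Bigl\{F\Bigl(B_1+\int_0^1u\Bigr)+\frac12\int_0^1\|u\|^2\Bigr\}.$$
The infimum is over progressively measurable $u$ with $\mathbb E\int_0^1\|u\|^2<\infty$.

**(R2)** (Baire.) In a Fréchet space, a closed, convex, symmetric and absorbing set is a neighbourhood of zero.

**(R3)** (Mazur; see Phelps, 1993, Chapter 1.) A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.

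**(R4)** A bounded linear functional $\Lambda$ on $C_b(\mathbb R)$ is the sum of a finite signed measure $\ell$ and a functional $\Lambda_\infty$ vanishing on $C_0(\mathbb R)$, and $\|\Lambda\|=\|\ell\|+\|\Lambda_\infty\|$. This is the Riesz theorem on the Stone–Čech compactification.

**(R5)** (Lovász and Vempala, 2007; Kim and Samworth, 2016.) There exist $A,B,r_0>0$, depending only on $d$, with the following property. Every $f\in\mathcal F_d$ with mean zero and identity covariance satisfies $f(x)\le e^{B-A\|x\|}$ for all $x$, and $f(x)\ge e^{-B}$ for $\|x\|\le r_0$.

**(R6)** (Bronshtein, 1976.) The convex functions on a unit cube in $\mathbb R^d$ that are $\Gamma$-Lipschitz and bounded by $\Gamma$ can be partitioned into at most $\exp\{C_d(\Gamma/\delta)^{d/2}\}$ sets of diameter at most $\delta$ in the supremum norm.

**(R7)** (Birgé, 2006.) If a class of densities is covered by $N$ Hellinger balls of radius $\epsilon$, then some estimator has squared Hellinger risk at most $C\{\epsilon^2+(1+\log N)/n\}$ over the class.

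**(R8)** (Assouad's lemma; see van der Vaart, 1998, Chapter 24.) Let $f_\omega$, $\omega\in\{0,1\}^m$, be densities with $d_H^2(f_\omega,f_{\omega'})\ge\alpha\sum_j|\omega_j-\omega_j'|$. Suppose that $d_H^2(f_\omega,f_{\omega'})\le1/n$ when $\omega$ and $\omega'$ differ in one place. Then every estimator has maximum squared Hellinger risk at least $cm\alpha$, where $c>0$ is universal.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $f(x,y)=e^{-V(x,y)}$ with $y\in\mathbb R^m$, and let $W(x)=-\log\int f(x,y)\,dy$. As $f$ is bounded, we may add a constant to $V$ so that $V\ge0$. Fix $x_0,x_1$, and set $x_s=(1-s)x_0+sx_1$ and $F_s(y)=V(x_s,\sigma y)$, where $\sigma>0$. With $N'=N/\min(t,1-t)$,
$$\mathbb E\,(F_T\wedge N)\bigl((1-T)y+Ty'\bigr)\le(1-t)(F_0\wedge N')(y)+t(F_1\wedge N')(y').$$
Indeed, if either truncation on the right is active then that side is at least $N$, and otherwise (2.1) applies.

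Write $H(F)=-\log\mathbb Ee^{-F(B_1)}$. Given drifts $u,u'$ in (R1), use the drift $(1-s)u+su'$ for $F_s\wedge N$, and note that
$$\|(1-s)u+su'\|^2=(1-s)\|u\|^2+s\|u'\|^2-s(1-s)\|u-u'\|^2.$$
Integrate in $s$ against the law of $T$, use $\mathbb E\{T(1-T)\}\ge0$, and minimise over $u$ and $u'$. This gives
$$\mathbb E\,H(F_T\wedge N)\le(1-t)H(F_0)+tH(F_1).$$
Let $N\to\infty$. Now $H(F_s)-\frac m2\log(2\pi\sigma^2)$ is at least $W(x_s)$ and decreases to it as $\sigma\to\infty$. Hence $\mathbb EW(x_T)\le(1-t)W(x_0)+tW(x_1)$. $\square$

### B.2 Completion of the proof of Theorem 2

We prove Proposition 3. Write $\mathcal D(J)$ for the members of $\mathcal D$ supported in the open interval $J$. Fix $\chi\in\mathcal D((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For continuous $F$, define
$$p(F)=\inf\{s\in\mathbb R:F+sx^2\in\mathcal K\}\in(-\infty,\infty].$$
Then $F+sx^2\in\mathcal K$ if and only if $s\ge p(F)$. The functional $p$ is sublinear and lower semi-continuous under pointwise convergence. It is unchanged by adding an affine function to $F$, or by replacing $F$ with $r^{-2}F(a+r\,\cdot)$.

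By admissibility, $p$ is finite on $\mathcal D$. Apply (R2) to the set $\{\psi:p(\pm\psi)\le1\}$ in the space of smooth functions supported in $[-1,1]$, and rescale. We obtain $k\ge2$ and $C_0$ such that
$$p(\psi)\le C_0r^{k-2}\sup|\psi^{(k)}| \tag{B.1}$$
whenever $\psi\in\mathcal D$ is supported in an interval of length $2r$.

**Lemma 6.** *Suppose that $p(F)<\infty$ and that*
$$L(\psi)=-\lim_{\epsilon\downarrow0}\frac{p(F+\epsilon\psi)-p(F)}{\epsilon}$$
*is linear in $\psi\in\mathcal D(J)$. Then the quadratic form $\psi\mapsto L(\psi^2)$ is not positive definite on any three-dimensional subspace of $\mathcal D(J)$.*

*Proof.* We have $-L\le p$, so $L$ is a distribution by (B.1). Put $U=F+p(F)x^2$, so that $U\in\mathcal K$ and $p(U)=0$. Any three-dimensional subspace contains some $\psi\neq0$ with $L(\psi)=L(x\psi)=0$. We show that $L(\psi^2)\le0$.

Let $\theta(y)=y\chi(y)$ and, for small $\tau>0$, let
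$$\Phi(x,y)=y^2-2\tau\psi(x)\theta(y).$$

First consider a line $x=a+by$ with $|b|\le1$. The function $y\mapsto\psi(a+by)\theta(y)$ is supported in $[-1,1]$, and its $k$th derivative is bounded uniformly in $a$ and $b$. By (B.1), for small $\tau$ the restriction of $\Phi$ to every such line belongs to $\mathcal K$. In particular $\Phi(x,\cdot)$ is convex. If also $\tau\sup|\psi|<1/2$, it is stationary at $y=\tau\psi(x)$, so
$$\min_y\Phi(x,y)=-\tau^2\psi(x)^2.$$

Next consider a line $y=a+bx$ with $|b|\le1$. Up to an affine function, the restriction of $\Phi$ is $b^2x^2-2\tau\psi_{a,b}$, where $\psi_{a,b}(x)=\psi(x)\theta(a+bx)$. We have $\psi_{a,b}=0$ unless $(a,b)$ lies in a fixed compact set. The map $(a,b)\mapsto L(\psi_{a,b})$ is smooth. At $b=0$ its value is $\theta(a)L(\psi)=0$, and its derivative in $b$ is $\theta'(a)L(x\psi)=0$. We may therefore fix $\tau$ so small that $2\tau L(\psi_{a,b})\le b^2$ for all these lines.

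The quotients $p(U-2\epsilon\tau\psi_{a,b})/\epsilon$ are continuous in $(a,b)$ by (B.1). They decrease to $2\tau L(\psi_{a,b})$ as $\epsilon\downarrow0$, and by Dini's theorem they do so uniformly. Given $\eta>0$, there is thus an $\epsilon>0$ with
$$p(U-2\epsilon\tau\psi_{a,b})\le\epsilon(b^2+\eta)\qquad\text{for all }a\in\mathbb R,\ |b|\le1.$$

The two cases cover all lines, so $U(x)+\epsilon\{\Phi(x,y)+\eta x^2\}$ belongs to $\mathcal K_2$. Minimising over $y$ gives $p(U-\epsilon\tau^2\psi^2)\le\epsilon\eta$. By convexity of $p$, the left side is at least $\epsilon\tau^2L(\psi^2)$. Since $\eta$ is arbitrary and $\tau$ does not depend on it, $L(\psi^2)\le0$. $\square$

For $L$ as in Lemma 6, let $Z$ be the set of points of $J$ each of whose neighbourhoods supports some $\psi$ with $L(\psi^2)>0$. Functions with disjoint supports are orthogonal for this form, so $|Z|\le2$. Moreover,
$$L(G)\le0\qquad\text{if }G\in\mathcal D(J),\ G\ge0\text{ and }G\text{ vanishes near }Z. \tag{B.2}$$
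To see this, use a partition of unity to assume that $G$ is supported in an open interval on which the form is non-positive. Take $\zeta\in\mathcal D$ supported in that interval, with $\zeta=1$ on the support of $G$. Then $G+\delta\zeta^2=\{\zeta(G+\delta)^{1/2}\}^2$, and (B.2) follows on letting $\delta\downarrow0$.

**Proof of Proposition 3(a).** Let $E$ be the space of $C^2$ functions with bounded second derivative, modulo affine functions, with norm $\|F\|=\sup|F''|$. We show that
$$p(F)\le C_1\|F\|\qquad\text{for }F\in E. \tag{B.3}$$
Part (a) then holds with $\kappa=1+1/(2C_1)$.

Normalise $F$ by $F(0)=F'(0)=0$. Multiplying by $\chi(\cdot/R)$ and mollifying exhibits $F$ as a pointwise limit of members of $\mathcal D$ whose norms are bounded by a constant multiple of $\|F\|$. By lower semi-continuity and scaling, it suffices to bound $p(\varphi)$ uniformly over $\varphi\in\mathcal D((-1/2,1/2))$ with $\|\varphi\|\le1$. Below, $C$ depends only on $C_0$, $k$ and $\chi$.

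Let $Y$ be the completion of $\mathcal D((-1,1))$ in the norm $\sup|\psi^{(k)}|$. It is separable, and $p$ is Lipschitz on it by (B.1) and lower semi-continuity. By (R3), $p$ has a Gâteaux derivative $-L$ at some $F\in Y$ as close to $\varphi$ as we wish. Sublinearity gives $-L\le p$, with equality at $F$. We may therefore arrange that
$$p(\varphi)\le1-L(\varphi).$$
Lemma 6 applies with $J=(-1,1)$. Choose distinct $x_0,x_1\in J$ with $Z\subseteq\{x_0,x_1\}$, and let $r=|x_1-x_0|$. The quadratics
$$Q_i(x)=\varphi(x_i)+\varphi'(x_i)(x-x_i)+\tfrac12(x-x_i)^2$$
lie above $\varphi$. Define
$$\varphi_1(x)=\chi(x)\Bigl[Q_0(x)+\chi\Bigl(\frac{x-x_1}{r}\Bigr)\{Q_1(x)-Q_0(x)\}\Bigr].$$
The function $Q_1-Q_0$ is affine. In absolute value, its slope is at most $2r$ and its value at $x_1$ is at most $r^2$. Applying (B.1) to the two terms of $\varphi_1$ gives $p(\varphi_1)\le C$.

Since $\chi\varphi=\varphi$, the function $G=\varphi_1-\varphi$ is non-negative, with $G(x_i)=0$ and $0\le G''(x_i)\le2$. Put $G_{i,\rho}=G\,\chi((\cdot-x_i)/\rho)$. For small $\rho$, (B.2) gives
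$$L(G)\le\sum_iL(G_{i,\rho})\le\sum_ip(-G_{i,\rho}).$$
By scale invariance and (B.1), $p(-G_{i,\rho})$ tends to $p(-\tfrac12G''(x_i)x^2\chi)\le C$ as $\rho\to0$. Hence
$$-L(\varphi)=L(G)-L(\varphi_1)\le2C+p(\varphi_1)\le3C,$$
which proves (B.3). $\square$

Let $\hat{\mathcal K}$ be the cone of finite convex functions that are $T$-convex for all $T\in\mathcal T$. For convex $V$ and $M>0$, write
$$V_M(z)=\min_x\{V(x)+\tfrac M2(z-x)^2\}.$$
This function is convex and has an $M$-Lipschitz derivative. It is smooth if $V$ is smooth, and it converges to $V$ as $M\to\infty$. If $V\in\mathcal K$, then $V_M\in\mathcal K$ by closure under minimisation.

**Lemma 7.** *Let $V\in\hat{\mathcal K}$ and $z_0,z_1\in\mathbb R$. There exists $U\in\mathcal K$, with $M$-Lipschitz derivative, such that $U\ge V_M$ with equality at $z_0$ and $z_1$.*

*Proof.* For $R>1$, consider in $C[-R,R]$ the cone of functions $U-G$, where $U\in\mathcal K$, $G\ge0$ and $G(0)=G(1)=0$. Let $\mu\ne0$ be a signed measure that is non-negative on this cone. Then $\mu$ annihilates affine functions and is non-positive off $\{0,1\}$. It is therefore a positive multiple of $(1-t)\delta_0+t\delta_1-\nu$, where $\nu$ is a probability measure with mean $t$ and $\nu(\{0,1\})=0$.

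Let $T$ have law $\nu$. Testing $\mu$ on $x^2$ gives $\mathbb ET^2\le t$, which forces $0<t<1$. Thus $T$ is a weight, $T\in\mathcal T$ by affine invariance, and $\int V\,d\mu\ge0$. By the Hahn–Banach theorem, $V$ lies in the closure of the cone. The same holds with any two distinct points in place of $0$ and $1$.

Let $x_i$ attain the minimum defining $V_M(z_i)$. For large $n$ we obtain $U_n\in\mathcal K$ with $U_n\ge V$ on $[-n,n]$ and $U_n(x_i)\le V(x_i)+1/n$. (If $x_0=x_1$, use any second point.) By convexity, $U_n(x)\ge-C(1+|x|)$ on $\mathbb R$, with $C$ independent of $n$. Consequently
$$\liminf_n(U_n)_M\ge V_M\quad\text{everywhere},\qquad (U_n)_M(z_i)\le V_M(z_i)+1/n.$$
The functions $(U_n)_M$ have $M$-Lipschitz derivatives, so these bounds make them locally uniformly bounded. A subsequence converges to the required $U$. $\square$

**Proof of Proposition 3(b).** Mollification preserves $\hat{\mathcal K}$, and $\mathcal K$ is closed. It therefore suffices to show that $W=V_M$ belongs to $\mathcal K$ when $V\in\hat{\mathcal K}$ is smooth. Note that $W\in E$ and $0\le W''\le M$. Suppose for a contradiction that $c=p(W)>0$.

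*Step 1: a separating functional with little mass at infinity.* Let $E_0$ be the separable subspace of $E$ on which $F''\in C_0(\mathbb R)$. Put $\delta=c/(2C_1)$ and
$$p^*=\sup\{p(W+\varphi):\varphi\in E,\ \|\varphi\|\le\delta\}\ge c.$$
Cutting off $\varphi''$ and using lower semi-continuity shows that the supremum over $E_0$ is the same.

Fix $\eta>0$ with $(\delta+M)\eta\le c/4$. By (B.3) and (R3), there exists $\varphi\in E_0$ with $\|\varphi\|\le\delta$ and $p(W+\varphi)>p^*-\delta\eta$, at which $p(W+\cdot)$ is Gâteaux differentiable on $E_0$. By the Hahn–Banach theorem, there is a linear functional $L$ on $E$ with $-L\le p$ and equality at $W+\varphi$. Then $\|L\|\le C_1$ and $L\ge0$ on $\mathcal K\cap E$. On $E_0$ the functional $-L$ equals the Gâteaux derivative, so Lemma 6 and (B.2) apply with $J=\mathbb R$.

Using (R4), write $L(F)=\int F''\,d\ell+L_\infty(F)$. We have
$$-L(W)+\delta(\|\ell\|+\|L_\infty\|)\le p^*<-L(W)+\delta\|\ell\|+\delta\eta.$$
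Hence $\|L_\infty\|\le\eta$ and $-L(W)\ge c/2-\delta\eta$. It follows that
$$\int(U''-W'')\,d\ell\ge c/4\qquad\text{for all }U\in\mathcal K\cap E\text{ with }U''\le M. \tag{B.4}$$
Also, cutting off, mollifying and using dominated convergence extends (B.2) as follows. We have $\int G''\,d\ell\le0$ for every non-negative $C^2$ function $G$ that has bounded second derivative and vanishes near $Z$.

*Step 2: positive atoms.* Suppose that $\ell(\{z\})>0$ for some $z\in Z$. For $\psi\in\mathcal D$, put $\psi_r=r\psi((\cdot-z)/r)$. Then
$$L(\psi_r^2)\to\ell(\{z\})\,(\psi^2)''(0)\qquad\text{as }r\to0.$$
The limit is positive definite on the span of $x\chi$ and $(1+x^2)\chi$. Thus every neighbourhood of $z$ supports a two-dimensional space on which the form is positive definite. A second point of $Z$ would give a third dimension, so $Z=\{z\}$ by Lemma 6.

*Step 3: the contradiction.* Write
$$\Delta_\epsilon F(x)=\{F(x+\epsilon)-2F(x)+F(x-\epsilon)\}/\epsilon^2.$$
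This is the second derivative of the convolution of $F$ with the triangular density on $[-\epsilon,\epsilon]$, and that convolution preserves $\mathcal K$.

Choose $U$ by Lemma 7. In the situation of Step 2, let it touch $W$ at $z-\epsilon$ and $z+\epsilon$. Otherwise, let it touch $W$ at the points of $Z$. In both cases $G=U-W$ is non-negative, $G'$ is $M$-Lipschitz, and $G$ has a zero within distance $\epsilon$ of each point of $Z$. For $z\in Z$ we have $\Delta_\epsilon G(z)\le0$ in the first case and $\Delta_\epsilon G(z)\ge0$ in the second. So in both cases
$$\ell(\{z\})\,\Delta_\epsilon G(z)\le0\qquad\text{for }z\in Z. \tag{B.5}$$

Let $\zeta=\sum_{z\in Z}\chi((\cdot-z)/r)$, with $r$ small enough that the summands have disjoint supports, and take $\epsilon<r/4$. The extension of (B.2) gives $\int\Delta_\epsilon\{G(1-\zeta)\}\,d\ell\le0$. On the support of $\zeta$ we have $G\le2Mr^2$ and $|G'|\le2Mr$. Hence $|\Delta_\epsilon(G\zeta)|\le CM$, where $C$ depends only on $\chi$. With (B.5), this yields
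$$\int\Delta_\epsilon G\,d\ell\le CM\,|\ell|\bigl(\{x:0<\operatorname{dist}(x,Z)<2r\}\bigr).$$
Fix $r$ so small that the right side is at most $c/8$. On the other hand, (B.4) applied to the convolution of $U$ gives
$$\int\Delta_\epsilon G\,d\ell\ge\frac c4-\int(\Delta_\epsilon W-W'')\,d\ell.$$
The last integral tends to zero with $\epsilon$, by bounded convergence. This contradiction proves (b) and completes the proof of Theorem 2. $\square$

### B.3 Proofs for Section 4

**Proof of Corollary 4.** Let $\mathcal K$ be the cone of differentiable convex functions on $\mathbb R$ that satisfy the condition in question. It is invariant under affine substitutions and contains every $C^2$ function with $1\le V''\le\kappa$.

Let $V$ be a finite pointwise limit of members of $\mathcal K$. The inequality persists whenever the derivatives in it are taken at points where $V$ is differentiable. Suppose that $V'$ had a jump of size $j>0$, say at zero. Then $D_V(y,x)\ge jy$ for $x<0<y$. Let $x\uparrow0$ and then $y\downarrow0$ through points of differentiability. The upper bound on $D_V(y,x)$ is $o(y)$ in (4.1), and it is $O(y^2)$ in (4.2) with $v=1$. So there is no jump, and $\mathcal K$ is admissible.

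Now let $V\in\mathcal K_2$ and $W=\min_yV(\cdot,y)$. Given $x_0\ne x_1$, let $U$ be the restriction of $V$ to a line through minimisers over $x_0$ and $x_1$, parametrised by $x$. Then $W\le U$, with equality at both points. Since $W$ is convex and $U$ is differentiable, $W'(x_i)$ exists and equals $U'(x_i)$. Hence $D_W(\cdot,x_i)\le D_U(\cdot,x_i)$, with equality at the other point of contact. Both (4.1) and (4.2) therefore pass from $U$ to $W$.

By Proposition 3(b), $\mathcal K$ is defined by a set of weights, and Proposition 1 completes the proof. $\square$

**The counterexample.** Let $\mathcal K$ consist of the functions $V$ for which $V-mx^2$ and $\kappa mx^2-V$ are both convex for some $m\ge0$. This cone is admissible, and on $E$,
$$p(F)=\frac{\sup F''-\kappa\inf F''}{2(\kappa-1)}.$$
Take $F\in\mathcal D$ such that $F''$ has a unique minimiser at $0$ and a unique maximiser at $1$. The functional in Lemma 6 is then
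$$L(\psi)=\frac{\kappa\psi''(0)-\psi''(1)}{2(\kappa-1)}.$$
The form $L(\psi^2)$ is positive definite on the span of $x\chi(2x)$, $(1+x^2)\chi(2x)$ and $\{1-(x-1)^2\}\chi(2x-2)$. By Lemma 6, $\mathcal K$ is not closed under minimisation. By the argument with large powers in Section 3, the corresponding bivariate densities are not closed under marginalisation. $\square$

### B.4 Proof of Theorem 5

Since $\mathcal G\neq\mathcal F_1$, some $T\in\mathcal T$ leaves $[0,1]$ with positive probability. The weights $T$ and $1-T$ define the same condition, so we may assume that $w=\mathbb P(T\ge\lambda)>0$ for some $\lambda>1$.

Let $e^{-V}\in\mathcal G_d$ have mean zero and identity covariance. With $B$ as in (R5), put $\bar V=V+B\ge0$ and $m(r)=\sup_{\|x\|\le r}\bar V(x)$. For $\|y\|\le r$, (2.1) gives $\mathbb E\bar V(Ty)\le m(r)$, so $\bar V(sy)\le m(r)/w$ for some $s\ge\lambda$. By convexity, $m(\lambda r)\le m(r)/w$. Iterating from $m(r_0)\le2B$ gives
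$$A\|x\|-B\le V(x)\le C(1+\|x\|)^q, \tag{B.6}$$
where $C$ and $q$ depend only on $T$ and $d$.

**(a)** By (B.6), these standardised potentials form a compact set under locally uniform convergence. Every member of $\mathcal G_d$ has the form $\det(S)e^{-V(Sx+v)}$, with $V$ in this set and $S$ positive definite. Its log-likelihood is continuous in $(V,S,v)$ and is at most
$$n\log\det S+nB-A\sum_{i=1}^n\|SX_i+v\|.$$
Almost surely the data affinely span $\mathbb R^d$, and the sum is then a norm in $(S,v)$. The upper level sets of the log-likelihood are therefore compact, so a maximiser exists. It is positive by (B.6).

Uniqueness follows as in Cule, Samworth and Stewart (2008). The normalised geometric mean of two distinct maximisers would belong to $\mathcal G_d$ and, by the Cauchy–Schwarz inequality, would have larger likelihood.

**(b)** For the upper bound, standardise the second half of the sample using the sample mean and covariance of the first half. By (R5) and Chebyshev's inequality, outside an event of probability $O(1/n)$ the transformed density has mean of norm at most one and covariance eigenvalues in $[1/2,2]$. Hellinger distance is bounded and affine invariant, so it suffices to treat this subclass of $\mathcal G_d$. Its potentials satisfy (B.6) with different constants.

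On the unit cube centred at $j\in\mathbb Z^d$, these potentials are bounded and Lipschitz with constant $C(1+\|j\|)^q$. Apply (R6) on each cube with $\delta_j=\epsilon e^{A\|j\|/4}$. The resulting partition of the subclass has log-cardinality at most
$$C\epsilon^{-d/2}\sum_j(1+\|j\|)^{qd/2}e^{-Ad\|j\|/8}\le C'\epsilon^{-d/2}.$$
Two densities in the same part satisfy $d_H^2\le C\sum_je^{-A\|j\|}\delta_j^2\le C'\epsilon^2$. Now use (R7) with $\epsilon=n^{-2/(d+4)}$.

For the lower bound, let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Let $\zeta\ne0$ be smooth, supported in $(0,1)^d$ and of integral zero. With $h=n^{-1/(d+4)}$, choose $m=\lfloor1/h\rfloor^d$ disjoint cubes $z_j+(0,h)^d$ in $[0,1]^d$, and set
$$f_\omega(x)=\gamma(x)+ah^2\sum_{j=1}^m\omega_j\,\zeta\Bigl(\frac{x-z_j}{h}\Bigr),\qquad\omega\in\{0,1\}^m.$$
The Hessian of $-\log f_\omega$ is $I+O(a)$, uniformly in $x$, $h$ and $\omega$. For small fixed $a>0$, the last assertion of Theorem 2 and affine invariance therefore give $f_\omega\in\mathcal G_d$. Each coordinate in which $\omega$ and $\omega'$ differ contributes an amount of exact order $a^2h^{d+4}=a^2/n$ to $d_H^2(f_\omega,f_{\omega'})$. By (R8), the minimax risk is at least a constant multiple of $m/n$, which is of order $n^{-4/(d+4)}$. $\square$
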